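# Quadrature-based polynomial optimization with signed weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martinez, Piazzon, Sommariva and Vianello proved that the minimum of a polynomial at the nodes of a positive quadrature formula of suitable degree does not exceed Lasserre's measure-based bound. We extend their inequality, for the same sets and measures, to weights of either sign. Suppose that a formula has degree $r$ and that, apart from $m$ arbitrary nodes, it has nodes in the domain and negative mass at most $\eta$. For the normalized Lebesgue measure on a convex body in $\mathbb R^n$ and a polynomial of degree $d_0$, the relative error is at most an absolute constant times
$$\min\Big\{1,\ \frac{d_0^2}{r^2}\Big(n(m+1)^{1/n}+\log\big(1+\eta\tbinom{n+r}{n}^2\big)\Big)^2\Big\}.$$
On the simplex this order is attained for all values of the five parameters. A similar upper bound, with constants depending on the data, holds on compact semialgebraic sets with dense interior.

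**2020 AMS subject classification:** 65D32, 65K05, 90C23, 90C26.

**Keywords:** polynomial optimization, Lasserre measure-based hierarchy, multivariate quadrature, negative weights.

## 1 Introduction

In [13], Martinez, Piazzon, Sommariva and Vianello showed that Lasserre's measure-based upper bounds [10] can be matched by sampling the objective at the nodes of a positive quadrature formula. We recall their theorem after fixing the notation.

Throughout, $K\subset\mathbb R^n$ is compact with nonempty interior, and $\mu$ is a Borel measure with support $K$, normalized by $\mu(K)=1$. The space $\mathbb P_d$ of real polynomials of total degree at most $d$ has dimension $N(d)=\binom{n+d}{n}$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\|\cdot\|_S$ for the uniform norm on a set $S$. The objective $f$ is a polynomial of degree $d_0\ge1$, with extreme values $f_{min}$ and $f_{max}$ on $K$.

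Given a $\mu$-orthonormal basis $\{p_i\}$ of $\mathbb P_d$, put
$$A_f=\Big(\int_K f\,p_i\,p_j\,d\mu\Big)_{i,j},\qquad \kappa_d=\max_{x\in K}\sum_i p_i(x)^2=\max_{0\ne p\in\mathbb P_d}\frac{\|p\|_K^2}{\|p\|^2}.$$
Let $\lambda_1^{(d)}\le\lambda_2^{(d)}\le\cdots$ be the eigenvalues of $A_f$, with $\lambda_i^{(d)}=f_{max}$ for $i>N(d)$. Lasserre's bound is $f_d^{sos}=\lambda_1^{(d)}$, and it decreases to $f_{min}$ as $d\to\infty$ [10].

**Theorem 1** ([13, Theorem 2]) *If a quadrature formula for $\mu$ has positive weights, has nodes in $K$, and is exact on $\mathbb P_{2d+d_0}$, then the minimum of $f$ at its nodes lies in $[f_{min},f_d^{sos}]$.*

Much subsequent work has concerned the size of $f_d^{sos}-f_{min}$. It is $\mathcal O(1/d^2)$ for standard measures on the box, the ball and the simplex [4, 19]. For the Lebesgue measure it is $\mathcal O(\log^2d/d^2)$ on convex bodies, on sets with an interior cone condition, and on semialgebraic sets with dense interior [18, 19]; see the survey [11].

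These rates pass to quadrature nodes through Theorem 1, whose proofs need positive weights, as noted in [13, Remark 2]. Many formulas in use, such as interpolatory and sparse grid rules, can have negative weights [3, 14]. We know of no general error bound for optimization at their nodes.

In the next section we replace positivity by two parameters: a number $m$ of unrestricted nodes, and the negative mass $\eta$ of the others. Theorem 1 becomes the case $m=\eta=0$ of an inequality valid for every $K$ and $\mu$. We then give rates on the classes of sets just mentioned. For the Lebesgue measure on convex bodies we determine the worst-case error up to an absolute constant. The proofs of the rates use estimates for all the eigenvalues of $A_f$ (Section 3) and a construction of formulas that avoid a prescribed region (Section 4).

## 2 Quadrature-based optimization with signed weights

A *formula of degree $r$* consists of finitely many nodes $x_i\in\mathbb R^n$ and real weights $w_i$ such that
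$$\sum_i w_i\,p(x_i)=\int_Kp\,d\mu\qquad\forall p\in\mathbb P_r .$$
We say that it is *of type $(m,\eta)$* if at most $m$ nodes can be discarded so that the retained nodes lie in $K$ and their negative weights have total modulus at most $\eta$. Nothing is assumed about the discarded nodes or their weights. For example, a formula with nodes in $K$ is of type $(m,0)$ if it has $m$ negative weights, and of type $(0,\eta)$ if $\sum|w_i|\le1+2\eta$.

Let $f^{quadr}$ be the minimum of $f$ at the retained nodes, or $f_{max}$ if there are none. The relative error is
$$\mathrm{err}=\frac{f^{quadr}-f_{min}}{f_{max}-f_{min}}\in[0,1].$$
Our basic result is the following.

**Theorem 2** *Let $d\ge0$ and $k\ge1$ be integers, and put $\lambda=\lambda_{m+1}^{(d)}$. Every formula of type $(m,\eta)$ and degree $r\ge2d+kd_0$ satisfies*
$$f_{min}\le f^{quadr}\le\lambda+(f_{max}-\lambda)\tanh^2\Big(\frac1k\operatorname{arsinh}\sqrt{\eta\kappa_d}\Big).\tag{1}$$

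**Remark 1** The choice $m=\eta=0$, $k=1$ gives Theorem 1. In practice one need not decide which nodes to discard, since the minimum over all the nodes in $K$ obeys (1) for every admissible choice.

**Proof of Theorem 2.** The first inequality is clear. For the second, we may assume $f_{min}=0$, $f_{max}=1$ and $\lambda<f^{quadr}$; in particular $m<N(d)$. The span of the first $m+1$ eigenvectors of $A_f$, viewed in $\mathbb P_d$, contains a polynomial $V$ that vanishes at the discarded nodes and satisfies
$$\|V\|=1,\qquad\int_KfV^2d\mu\le\lambda,\qquad\|V\|_K^2\le\kappa_d .$$

Fix $t$ with $\lambda<t<f^{quadr}$, and let $z(y)=(1+t-2y)/(1-t)$. At each retained node $z(f)\in[-1,1]$, so $-2\le T_k(z(f))-1\le0$, where $T_k$ is the Chebyshev polynomial. Exactness gives
$$\int_K\big(T_k(z(f))-1\big)V^2d\mu\le2\eta\kappa_d .\tag{2}$$

Put $z_0=z(\lambda)>1$. We have $T_k'\le T_k'(1)$ on $[-1,1]$, and $T_k'$ is positive and nondecreasing on $[1,\infty)$. Hence
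$$T_k(z)\ge T_k(z_0)+T_k'(z_0)(z-z_0)\qquad\text{for all }z\ge-1 .$$
Since $z(f)\ge-1$ on $K$ and $\int z(f)V^2d\mu\ge z_0$, the left side of (2) is at least $T_k(z_0)-1$.

Write $z_0=\cosh2a$ with $a>0$. We have proved $\sinh^2(ka)\le\eta\kappa_d$, while $\tanh^2a=(t-\lambda)/(1-\lambda)$. Letting $t\uparrow f^{quadr}$ yields (1). $\square$

**Remark 2** Testing a formula on squares that vanish at selected nodes is a classical way of counting nodes and positive weights; cf. [3]. Composing $f$ with a univariate polynomial of Chebyshev type is the method of [18].

We now state the rates that follow from (1), writing
$$\rho=(m+1)^{1/n}.$$
We call $K$ *fat* if it is the closure of its interior. The *cone condition* means that every point of $K$ is the vertex of a cone contained in $K$ and congruent to a fixed bounded convex cone with interior. The Lebesgue measure is always normalized.

**Theorem 3** *Consider formulas of degree $r\ge2$ and type $(m,\eta)$.*

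*(i) If $K$ is a convex body and $\mu$ is the Lebesgue measure, then, with an absolute constant $C$,*
$$\mathrm{err}\le C\,\frac{d_0^2}{r^2}\Big(n\rho+\log\big(1+\eta N(r)^2\big)\Big)^2 .\tag{3}$$

*(ii) Let $K$ be fat and semialgebraic. Let $\mu$ have density $\prod_i|g_i|^{a_i}$ on $K$, for finitely many nonzero polynomials $g_i$ and real exponents $a_i$; this includes the Lebesgue and Jacobi measures. Then, with $C=C(K,\mu,f)$ and $a=a(K,\mu)$,*
$$\mathrm{err}\le\frac C{r^2}\big(\rho+\log(1+\eta r^a)\big)^2 .\tag{4}$$

*(iii) If $K$ satisfies the cone condition and $\mu$ is the Lebesgue measure, then, with $C=C(K,f)$,*
$$\mathrm{err}\le\frac C{r^2}\big(\rho\log r+\log(1+\eta)\big)^2 .\tag{5}$$

*(iv) Let $r\to\infty$ along a sequence of formulas with $\log(1+\eta)=o(r)$. If $m=0$, then $\mathrm{err}\to0$ for every $K$ and $\mu$. If $K$ is fat and $\mu$ is the Lebesgue measure, it is enough that $m=o(r^n)$.*

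The next theorem gives lower bounds. In the examples that prove it, all the nodes lie in $K$, and the bounds hold even if $f$ is minimized over all of them.

**Theorem 4** *(i) Let $K$ be a simplex with the Lebesgue measure. For all $n,d_0,r\ge1$, $m\ge0$ and $\eta\ge0$, there are a polynomial of degree $d_0$ and a formula of degree $r$ and type $(m,\eta)$ such that, with an absolute constant $c>0$,*
$$\mathrm{err}\ge c\min\Big\{1,\ \frac{d_0^2}{r^2}\Big(n\rho+\log\big(1+\eta N(r)^2\big)\Big)^2\Big\}.$$

*(ii) Suppose that $\mu$ has a density between two positive constants near an interior point $x_0$ of $K$, and let $f(x)=|x-x_0|^2$. For all $r\ge1$, $m\ge0$ and $\eta\ge0$, there is a formula of degree $r$ and type $(m,\eta)$ such that, with $c=c(K,\mu,x_0)>0$,*
$$\mathrm{err}\ge c\min\Big\{1,\ \frac1{r^2}\big(\rho+\log(1+\eta r^n)\big)^2\Big\}.$$

*(iii) Fix $n$, $d_0$, $m$ and $\eta>0$. Let $W(r)$ be the supremum of $\mathrm{err}$ over convex bodies in $\mathbb R^n$ with the Lebesgue measure, polynomials of degree $d_0$, and formulas of degree $r$ and type $(m,\eta)$. Then*
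$$W(r)\sim\Big(\frac{n\,d_0\log r}{r}\Big)^2\qquad(r\to\infty).$$

Thus (3) is sharp in all its parameters. When $\eta=0$ or $\eta\ge1$, the order of (3) and (4) in $r,m,\eta$, truncated at 1, is attained on every individual domain that they cover. Moreover, neither growth condition in Theorem 3(iv) can be relaxed. For the Lebesgue measure on a convex body or a fat semialgebraic set, the worst case can be described as follows:

- *a bounded number of negative weights, however large, leaves the rate $1/r^2$ intact, whereas a fixed negative mass, however small, can slow it to $\log^2r/r^2$ but no further.*

**Remark 3** The estimates also give information about positive formulas, since the discarded nodes may be the $m$ best ones. In the setting of (3), for $0<\varepsilon<1$, every positive formula with nodes in $K$ has at least $\lfloor(cr\sqrt\varepsilon/(nd_0))^n\rfloor$ nodes of relative error at most $\varepsilon$, where $c>0$ is absolute. For related results on the covering radius of positive formulas, see [9] and its references. The logarithm of [18, 19] is absent from (3) and (4) when $m=\eta=0$. That case is only a by-product here, our subject being the dependence on $m$ and $\eta$.

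## 3 Eigenvalue estimates

In this section we normalize $f_{min}=0$ and $f_{max}=1$. Constants may change from line to line.

**Proposition 1** *In cases (i), (ii) and (iii) of Theorem 3, and with the same dependence of the constants, $\lambda_{m+1}^{(d)}$ is bounded respectively by*
$$C\Big(\frac{n\rho\,d_0}{d+1}\Big)^2,\qquad C\Big(\frac{\rho}{d+1}\Big)^2,\qquad C\Big(\frac{\rho\log(d+2)}{d+1}\Big)^2 .$$

We first record some polynomial inequalities of a standard kind (cf. [1, 5]). We denote by $p^{[i]}$ the homogeneous part of degree $i$ of $p$, and by $|G|$ the volume of $G$.

**Lemma 1** *Let $G$ be a convex body and $p\in\mathbb P_d$. Then*
$$\|p\|_G^2\le\frac{N(d)^2}{|G|}\int_Gp^2dx,\qquad\|p\|_G\le\frac{N(d)^2}{|G|}\int_G|p|\,dx .\tag{6}$$
*If $0\in G$, then for $i\ge1$*
$$\|p^{[i]}\|_G\le(ed/i)^{2i}\|p\|_G .\tag{7}$$
*If $G=-G$, the exponent $2i$ can be replaced by $i$.*

**Proof.** In polar coordinates about $y\in G$, the mean of $p^2$ over $G$ is an average of the integrals $\int_0^1p(y+\tau(z-y))^2\,n\tau^{n-1}d\tau$, with $z\in\partial G$. The $i$-th orthonormal Jacobi polynomial for $n\tau^{n-1}d\tau$ has squared value at $0$ equal to
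$$\frac{2i+n}{n}\binom{n+i-1}{i}^2=N(i)^2-N(i-1)^2,$$
where $N(-1)=0$. By the Cauchy–Schwarz inequality, each integral is at least $p(y)^2/N(d)^2$. This proves the first inequality in (6). The second follows from $p^2\le\|p\|_G|p|$.

Let $0,x\in G$. The Bernstein–Walsh inequality for $[0,1]$ gives $|p(\tau x)|\le e^{2d\sqrt{|\tau|}}\|p\|_G$ for complex $\tau$. Cauchy's estimate on $|\tau|=(i/d)^2$ yields (7). If $G=-G$, the inequality for $[-1,1]$ gives the factor $e^{d|\tau|}$, and we take $|\tau|=i/d$. $\square$

Suppose that $K$ contains a ball $B$ of radius $\delta$. Chebyshev's growth bound on lines through its center, together with (6) and $N(j)\le2^{n+j}$, gives
$$\|q\|_K^2\le\big(C(K)/\delta\big)^{2j+n}\int_Bq^2dx\qquad\forall q\in\mathbb P_j .\tag{8}$$

We shall localize with the Fejér polynomial $\phi_k$, of degree $k-1$, defined by
$$\phi_k(\sin^2\theta)=\frac{\sin^2k\theta}{k^2\sin^2\theta}=1-\frac4{k^2}\sum_{i=1}^{k-1}(k-i)\sin^2i\theta .\tag{9}$$
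These two expressions show that $\phi_k(0)=1$ and that, for $0<t\le1$,
$$\max\{0,\,1-k^2t/3\}\le\phi_k(t)\le\min\{1,\,1/(k^2t)\}.\tag{10}$$

The following choices are common to the three cases of Proposition 1. Put $d'=\lfloor d/2\rfloor$, and let $j\ge0$ be the least integer with $N(j)\ge2m+1$. Since $N(j)\ge(1+j/n)^n$, we have $j\le2n\rho$. If $j>d'$, the claims follow from $\lambda_{m+1}^{(d)}\le1$, so we assume $j\le d'$. Once an integer $L\ge2$ has been specified, we take $k=\lfloor d'/(Ld_0)\rfloor+1$. Then
$$\phi_k(f)^L\in\mathbb P_{d'},\qquad\frac{d+1}{2Ld_0}\le k\le d+1 .\tag{11}$$

**Proof of Proposition 1, case (i).** Translate a minimizer to the origin, so that $0\in K$ and $f(0)=0$. Take $L=2(n+2j)$ and $s=1/144$. Consider the linear maps
$$U:\mathbb P_{d'}\to\mathbb P_{2d'},\quad Uq=q\,\phi_k(f)^L,\qquad\qquad D:\mathbb P_{2d'}\to\mathbb P_{d'},\quad Dp=\sum_{i\le d'}s^ip^{[i]},$$
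with all spaces carrying the norm of $L^2(\mu)$. By (10), $\|U\|\le1$.

We claim that $\|D\|\le13^n$. Since $sK\subset K$, we have $\|p(s\,\cdot)\|\le s^{-n/2}\|p\|=12^n\|p\|$. By (7), (6) and $(2e)^2<30$,
$$\|p(s\,\cdot)-Dp\|_K\le\sum_{i>d'}(30s)^i\,\|p\|_K\le\tfrac13\,4^{-d'}N(2d')\,\|p\|\le\tfrac13\,2^n\|p\| .$$
The claim follows.

Because $\phi_k(f(0))=1$, the map $DU$ sends each monomial $x^\alpha$ to $s^{|\alpha|}x^\alpha$ plus terms of higher degree. Its eigenvalues are therefore the numbers $s^{|\alpha|}$, and at least $2m+1$ of them are at least $s^j$.

Weyl's inequality [8, Theorem 3.3.2] says that the product of the $l$ largest singular values of a square matrix is at least the product of the $l$ largest moduli of its eigenvalues. Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $U$. The $i$-th singular value of $DU$ is at most $13^n\sigma_i$, so
$$\sigma_{m+1}^{\,m+1}\ge\sigma_1\cdots\sigma_{2m+1}\ge\big(13^{-n}s^j\big)^{2m+1}.$$
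It follows that $\sigma_{m+1}\ge(13^{-n}s^j)^2\ge13^{-L}$. Hence $\|q\|\le13^L\|Uq\|$ on a subspace $S\subset\mathbb P_{d'}$ of dimension $m+1$.

Put $t=13/k^2$. At points of $K$ where $f>t$, (10) gives $f\,\phi_k(f)^{2L}\le13^{-2L}t$. For $q\in S$ we obtain
$$\int_Kf\,(Uq)^2d\mu\le t\|Uq\|^2+13^{-2L}t\|q\|^2\le2t\|Uq\|^2 .$$
The space $US\subset\mathbb P_d$ has dimension $m+1$, so the min-max principle gives $\lambda_{m+1}^{(d)}\le26/k^2$. We conclude by (11) and $L\le10n\rho$. $\square$

**Remark 4** Weyl's inequality is used in a similar way for composition operators in [12]. The comparison between the degrees $d'$ and $2d'$ is related to the use of Christoffel functions and their doubling property for polynomial meshes [2, 16].

For the other two cases we study the sublevel integrals
$$F_q(t)=\int_{\{f\le t\}}q^2d\mu .$$

**Lemma 2** *Let $k\ge1$ and $L\ge2$ be integers. Suppose that $F_q(\tau/k^2)\le(2\tau)^LF_q(1/k^2)$ for all $\tau\ge1$ and $q\in\mathbb P_j$. Then $\lambda_{N(j)}^{(d)}\le83/k^2$ whenever $d\ge j+L(k-1)d_0$.*

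**Proof.** Let $V=q\,\phi_k(f)^L$ and $F=F_q(1/k^2)$. By (10), $\|V\|^2\ge(4/9)^LF$. Splitting $\{k^2f>81\}$ into dyadic layers gives
$$\int_{\{k^2f>81\}}k^2fV^2d\mu\le\sum_{i\ge0}(81\cdot2^i)^{1-2L}(81\cdot2^{i+2})^LF\le2\cdot4^L\,81^{1-L}F\le2\|V\|^2 .$$
Thus $\int k^2fV^2d\mu\le83\|V\|^2$ on a subspace of $\mathbb P_d$ of dimension $N(j)$. $\square$

The point of the next lemma is that the exponent is linear in $j$. The factorization in its second step follows an idea of Friedland and Yomdin [6].

**Lemma 3** *In case (ii) of Theorem 3, there is $C=C(K,\mu,f)$ such that*
$$F_q(t')\le(2t'/t)^{C(j+1)}F_q(t)\qquad\text{for all }j\ge0,\ q\in\mathbb P_j,\ 0<t\le t' .$$

**Proof.** *Step 1: charts.* Let $g$ be the product of $f$, the $g_i$, and the nonzero polynomials in a description of $K$. Hironaka's theorem [7] provides a nonsingular real algebraic variety $X$ and a proper algebraic map $\pi:X\to\mathbb R^n$ that is an isomorphism over $\{g\ne0\}$. In suitable algebraic local coordinates at each point of $X$, both $g\circ\pi$ and the Jacobian of $\pi$ are monomials times nonvanishing functions. The same then holds for the pull-back of each factor of $g$.

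In particular, each open orthant of a small coordinate cube is mapped either into $K$ or into its complement. We cover the compact set $\pi^{-1}(K)$ by finitely many sufficiently small cubes, keep the orthants mapped into $K$, and rescale. This yields finitely many maps $\psi$ with the following properties.

- Each $\psi$ is holomorphic on the polydisc $\{|u_i|<3\}$, and its components are algebraic functions.
- Each $\psi$ maps $(0,1)^n$ injectively into $K$, and these images cover $K$ up to a null set.
- On $(0,1)^n$, the function $f\circ\psi$ is comparable to $u^\alpha$ and the pull-back of $\mu$ is comparable to $u^\beta du$. Here $\alpha\in\mathbb N^n$ and $\beta\in\mathbb R^n$ depend on $\psi$.

*Step 2: an estimate on rays.* Fix $\psi$. Its components satisfy nontrivial polynomial equations $R_i(u,\psi_i(u))=0$. Put $b=\prod_i\deg R_i$. For almost every $u\in(0,1)^n$, none of the polynomials $R_i(u,\cdot)$ vanishes identically. Fix such a $u$, and let $\gamma(z)=\psi(zu)$ for complex $|z|<3$.

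The algebraic set $\{(z,y):R_i(zu,y_i)=0\ \forall i\}$ has finite fibers over all but finitely many $z$. So the graph of $\gamma$ lies in an irreducible component that is a curve, and by Bézout's inequality this curve has degree at most $b$. Consequently, if $Q$ is a complex polynomial of degree at most $l$, then $Q(z,\gamma(z))$ vanishes identically or has at most $bl$ distinct zeros in the disc. The bound also holds with multiplicities, as one sees by subtracting a small generic constant from $Q$.

If $q\circ\gamma\not\equiv0$, we can therefore write $q\circ\gamma=Pe^v$, where $P$ is a polynomial of degree at most $bj$ and $v$ is holomorphic in the disc. Apply the zero count to $Q(z,y)=q(y)-\zeta P(z)$, $\zeta\in\mathbb C$. It shows that $e^v$ is constant or takes each value at most $b^2j$ times. The range of $v$ thus contains no disc of radius greater than $\pi b^2j$. By Bloch's theorem, $|v'|\le Cj$ on $[0,1]$.

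For $0<\delta\le1$, Chebyshev's growth bound and (6) give
$$|P(1)|^2\le(C/\delta)^{2bj+1}\int_{\delta/2}^\delta|P(z)|^2dz .$$
Together with the bound on $v'$, this gives, with $C$ independent of $u$, $q$, $j$ and $\delta$,
$$q(\psi(u))^2\le(2/\delta)^{C(j+1)}\int_{\delta/2}^\delta q(\psi(zu))^2dz .\tag{12}$$
This inequality is trivial if $q\circ\gamma\equiv0$.

*Step 3: integration.* Choose $t_0>0$ such that $f>t_0$ on the images of the charts with $\alpha=0$. In the other charts $f(\psi(zu))\le C_1z\,f(\psi(u))$ for $0<z\le1$, with some $C_1\ge1$.

Suppose that $t'\le t_0$, and take $\delta=t/(C_1t')$. If $f(\psi(u))\le t'$ and $0<z\le\delta$, then $f(\psi(zu))\le t$. Integrate (12) against $u^\beta du$ over $\{f\circ\psi\le t'\}$, and change variables from $u$ to $zu$. The change of variables costs the factor $z^{-n-\sum\beta_i}$, which is at most a fixed power of $2/\delta$. Summing over the charts proves the lemma for $t'\le t_0$.

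Since $K$ is fat, $K\cap\{f\le t_0\}$ contains a ball on which the density of $\mu$ is bounded below. By (8), $\|q\|^2\le C^{j+1}F_q(t_0)$. This extends the estimate to $t'>t_0$. $\square$

**Proof of Proposition 1, cases (ii) and (iii).** In case (ii), Lemma 3 gives the hypothesis of Lemma 2 for every $k$, with $L=\lceil C(j+1)\rceil$.

In case (iii), the cone at a minimizer shows that $K\cap\{f\le1/k^2\}$ contains a ball of radius $c/k^2$. By (8), $\|q\|^2\le(Ck^2)^{2j+n}F_q(1/k^2)$. So the hypothesis holds for every $k\le d+1$, with $L=\lceil C(j+1)\log(d+2)\rceil$.

In both cases $\lambda_{m+1}^{(d)}\le\lambda_{N(j)}^{(d)}\le83/k^2$, and (11) completes the proof. $\square$

**Proof of Theorem 3.** Theorem 2 implies
$$\mathrm{err}\le\lambda_{m+1}^{(d)}+\frac1{k^2}\operatorname{arsinh}^2\sqrt{\eta\kappa_d}\qquad\text{if }r\ge2d+kd_0 .\tag{13}$$
Parts (i)–(iii) are trivial for $r<2d_0$. Otherwise take $d=\lfloor r/4\rfloor$ and $k=\lfloor r/(2d_0)\rfloor$, so that $d+1\ge r/4$ and $k\ge r/(4d_0)$. In view of Proposition 1 and $\operatorname{arsinh}\sqrt x\le1+\log(1+x)$, it remains to bound $\kappa_d$.

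In case (i), (6) gives $\kappa_d\le N(d)^2\le N(r)^2$. In case (iii), applying (6) to the cones gives $\kappa_d\le CN(r)^2$.

In case (ii) we use the theorem of Pawłucki and Pleśniak [15] that a fat compact semialgebraic set is uniformly polynomially cuspidal and satisfies a Markov inequality. Thus, for some exponent $b$, we have $\|\nabla p\|_K\le Cr^b\|p\|_K$ on $\mathbb P_r$. Moreover, for $0<\delta\le1$, the part of $K$ within distance $\delta$ of any of its points contains a ball of radius $c\delta^b$.

Iterating the Markov inequality in the Taylor expansion at a maximum point of $|p|$, we find a ball in $K$ of radius $cr^{-b^2}$ on which $|p|\ge\|p\|_K/2$. The density of $\mu$ is bounded below on $K$ by the square of a fixed nonzero polynomial. By (8), the measure of this ball is at least a fixed negative power of $r$. Hence $\kappa_d\le r^a$, and (i)–(iii) are proved.

For (iv), keep $k=\lfloor r/(2d_0)\rfloor$ in (13). If $m=0$, fixing $d$ gives $\limsup\mathrm{err}\le\lambda_1^{(d)}$, which tends to $0$ as $d\to\infty$.

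Finally, let $K$ be fat, $\mu$ the Lebesgue measure and $m=o(r^n)$, so that $j=o(r)$. Fix an integer $k_0\ge1$. The set $K\cap\{f\le1/k_0^2\}$ contains a ball. By (8) and Lemma 2, $\lambda_{m+1}^{(d)}\le83/k_0^2$ for some $d=\mathcal O(j+1)=o(r)$. Again by (8), $\log\kappa_d=o(r)$. Thus $\limsup\mathrm{err}\le83/k_0^2$, and $k_0$ is arbitrary. $\square$

## 4 Formulas that avoid the minimizer

We treat two configurations together.

- In the first, $K=G=\{x\ge0:\omega(x)\le1\}$, where $\omega(x)=\sum x_i$, and $\mu$ is the Lebesgue measure.
- In the second, $G=[-1,1]^n$, $\omega(x)=\max|x_i|$, and $\mu$ has a density between two positive constants on $2G\subset K$.

Parts (i) and (ii) of Theorem 4 reduce to these by an affine map and a similarity, respectively. For $0<s\le1/2$, put
$$H=\{x\in G:\omega(x)<s\},\qquad K'=K\setminus H .$$
The set $K'$ is compact.

**Lemma 4** *Suppose that, for all $p\in\mathbb P_r$,*
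$$\mu(H)\|p\|_G\le A\int_{K'}|p|\,d\mu,\qquad\mu(H)\|p\|_G\le B\|p\|_{K'} .\tag{14}$$
*Then there is a formula of degree $r$, with all its nodes in $K'$, of each of the following types:*

*(a) type $(0,B)$;*

*(b) type $(0,0)$, if $A\le1$;*

*(c) type $(N(J),0)$, if $J\ge n$ is an integer, $A\le4^J$, and*
$$(2s)^i\|p^{[i]}\|_G\le100^{-i}\|p\|_G\qquad\forall i>J,\ p\in\mathbb P_r .\tag{15}$$

**Proof.** By Tchakaloff's theorem [17], a finite positive measure on $K'$ agrees on $\mathbb P_r$ with a finitely supported positive measure on $K'$. So it suffices to represent $\mu$ on $\mathbb P_r$ by a suitable signed measure on $K'$.

(a) By the Hahn–Banach theorem, the functional $p\mapsto\int_Hp\,d\mu$ is represented by a signed measure on $K'$ of total variation at most $B$. Add $\mu|_{K'}$, and discretize the positive and negative parts separately.

(b) The same functional is now bounded by $\int_{K'}|p|\,d\mu$. It therefore equals $\int_{K'}p\,\chi\,d\mu$ with $|\chi|\le1$, and $(1+\chi)\mu|_{K'}$ is the required positive measure.

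(c) Choose Fekete points for $\mathbb P_J$ in $\{x\in G:s\le\omega(x)\le2s\}$, that is, $N(J)$ points maximizing the modulus of the Vandermonde determinant. Let $I$ be the interpolation operator at these points. The Lagrange polynomials are bounded by $1$ on that set. By Chebyshev's bound along rays, they are bounded by $T_J(3)\le6^J$ on $H$. Also $N(J)\le4^J$.

By (15), $p$ differs from $\sum_{i\le J}p^{[i]}$ by at most $100^{-J}\|p\|_G$ on $2sG$. Hence
$$\|p-Ip\|_H\le(1+24^J)\,100^{-J}\|p\|_G\le4^{-J}\|p\|_G .$$
Now (14) gives $|\int_H(p-Ip)\,d\mu|\le\int_{K'}|p|\,d\mu$. As in (b), there is $\chi$ with $|\chi|\le1$ such that
$$\int_Kp\,d\mu=\int_{K'}p\,(1+\chi)\,d\mu+\int_HIp\,d\mu .$$
The last term is a linear combination of $N(J)$ point values in $K'$. $\square$

**Proof of Theorem 4.** *Part (i).* Take $f=1-\phi_{d_0+1}(\omega)$, so that $f_{min}=0$ and $f_{max}\le1$. For $k\ge2$ and $0\le t\le1$ we have
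$$1-\phi_k(t)\ge\tfrac1{10}\min\{1,k^2t\}.$$
Indeed, for $\theta\le\pi/(2k)$ we use $\sin i\theta\ge2i\theta/\pi$ in (9), and for $\pi/(2k)\le\theta\le\pi/2$ we use $k\sin\theta\ge\sqrt2$. Write $s=(h/r)^2$ with $0<h\le r/2$. Any formula with nodes in $K'$ then has
$$\mathrm{err}\ge\tfrac1{10}\min\{1,(d_0h/r)^2\}.\tag{16}$$

Assume first that $r\ge n$. Chebyshev's bound along rays gives
$$\|p\|_K\le\exp\big(2r\operatorname{artanh}\sqrt s\big)\|p\|_{K'}\le e^{3h}\|p\|_{K'} .\tag{17}$$
Since $\mu(H)=s^n$ and $N(r)\le(2er/n)^n$,
$$\mu(H)N(r)^2\le(2eh/n)^{2n}\le e^{4h}.$$
The set $K'$ is a convex body of measure at least $1/2$. By (6) and (17), the inequalities (14) hold with
$$A=2e^{3h}(2eh/n)^{2n}\le2e^{7h},\qquad B=e^{7h}/N(r)^2 .$$
We make three choices of $h$.

1. For $h=n/20$ we have $A\le1$, and Lemma 4(b) gives a positive formula.

2. If $m\ge6^n$, put $J=\min\{r,\lfloor nm^{1/n}/6\rfloor\}$ and $h=J/40$. Then $J\ge n$, $N(J)\le(2eJ/n)^n\le m$ and $A\le4^J$. Condition (15) follows from (7) and $2e^2/40^2<1/100$. Lemma 4(c) gives a formula of type $(m,0)$.

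3. If $\eta N(r)^2\ge e$, put $h=\frac17\min\{r,\log(\eta N(r)^2)\}$. Then $B\le\eta$, and Lemma 4(a) gives a formula of type $(0,\eta)$.

Each of these formulas is of type $(m,\eta)$. When the second or third choice is unavailable, the corresponding term $n\rho$ or $\log(1+\eta N(r)^2)$ is at most $6n$. The largest available $h$ is therefore at least
$$c\min\big\{r,\ n\rho+\log(1+\eta N(r)^2)\big\},$$
and (16) proves the claim. If $r<n$, the positive formula of degree $n$ from the first choice already has $\mathrm{err}\ge c$.

*Part (ii).* Here $f(x)=|x|^2\ge s^2$ on $K'$, and we write $s=h/r\le1/2$. We use the trigonometric Remez inequality [1, Theorem 5.1.2]. It states that a trigonometric polynomial of degree $l$, bounded by $1$ outside a subset of the period of measure at most $\sigma\le\pi/2$, is bounded everywhere by $e^{4l\sigma}$.

Let $p$ be univariate of degree at most $r$. Put $T(\theta)=p(2\cos\theta)\sin\theta$ and $S=\{s\le|x|\le2\}$. The set $\{|2\cos\theta|<s\}$ has measure at most $2.1s$ in a period. On its complement, $|T|\le\|p\|_S$ and the integral of $|T|$ equals $\int_S|p|\,dx$. After removing a further set of measure at most $1/(2r)$, we therefore also have $|T|\le2r\int_S|p|\,dx$. Since $2.1s+1/(2r)<\pi/2$, the Remez inequality gives
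$$\|p\|_{[-1,1]}\le Ce^{Ch}\|p\|_S,\qquad\|p\|_{[-1,1]}\le Cre^{Ch}\int_S|p|\,dx .$$

Apply these inequalities in each variable, and note that $S^n\subset K'$ and $\mu(H)\le Cs^n$. We obtain (14) with
$$A=Ch^ne^{Ch},\qquad B=Cr^{-n}h^ne^{Ch},$$
where $C$ now depends on $K$ and $\mu$. For a sufficiently small $c>0$, Lemma 4 applies as follows.

1. With $h=c$ we have $A\le1$.

2. If $r\ge n$ and $m\ge6^n$, take $J$ as in part (i) and $h=cJ$. Then $A\le4^J$, and (15) follows from the symmetric case of (7).

3. If $\eta r^n\ge e$, take $h=c\min\{r,\log(\eta r^n)\}$. Then $B\le\eta$.

The largest available $h$ is at least a constant times $\min\{r,\rho+\log(1+\eta r^n)\}$. This proves the claim.

*Part (iii).* For the upper bound, use (13) with $d=\lfloor r/\sqrt{\log r}\rfloor$ and $k=\lfloor(r-2d)/d_0\rfloor\sim r/d_0$. Uniformly in $K$ and $f$, Proposition 1 and (6) give
$$\lambda_{m+1}^{(d)}=\mathcal O(\log r/r^2),\qquad\operatorname{arsinh}\sqrt{\eta\kappa_d}\le n\log r+\mathcal O(1).$$
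Hence $W(r)\le(1+o(1))(nd_0\log r/r)^2$.

For the lower bound, take the simplex, fix $0<\delta<1$, and let $\sqrt s=(1-\delta)n\log r/r$. By the first inequality in (17), we may take
$$B=s^n\exp\big(2r\operatorname{artanh}\sqrt s\big)=r^{-2n\delta+o(1)}.$$
This is less than $\eta$ for large $r$, so Lemma 4(a) gives a formula of type $(0,\eta)$ with nodes in $K'$. The polynomial
$$f=(1-\delta)\,\frac{1-T_{d_0}(1-2\omega)}2+\delta\omega$$
takes values in $[0,1]$ on $K$. As a function of $\omega\in[0,1]$ it vanishes only at $0$, where its derivative exceeds $(1-\delta)d_0^2$. Thus $f\ge(1-\delta)d_0^2s$ on $K'$ for large $r$, and
$$W(r)\ge(1-\delta)^3(nd_0\log r/r)^2 .$$
Letting $\delta\to0$ completes the proof. $\square$

**Conclusions.** Optimization at quadrature nodes does not require positive weights. For the Lebesgue measure on a fat compact set, convergence survives $o(r^n)$ arbitrary nodes together with a subexponential negative mass, and both thresholds are exact. Over convex bodies with the Lebesgue measure, the worst-case error is determined up to an absolute constant. We have not tried to optimize that constant, and we have not determined the exact dependence on $m$ under the cone condition alone.
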